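# FLEDS: Federated Learning with Compressed Gradient Differences at a Spectrum-Dependent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLECS-CGD (Agafonov, Erraji and Takáč) combines a learned preconditioner with compressed gradient differences. Its strongly convex guarantee scales as $\kappa^2$ and does not benefit from the learned curvature. The best compressed first-order methods scale as $\sqrt\kappa$. We propose FLEDS (**F**ederated **LE**arning via **D**ilation and **S**oft cuts), whose round complexity depends on the spectrum of an unknown upper bound on the Hessians. Up to logarithms, it matches the accelerated rates for every spectrum. For eigenvalues decaying as $j^{-\beta}$, it lowers the exponent of the condition number from $1/2$ to $1/(2+\beta)$. It allows stochastic gradients and needs no Lipschitz Hessians. For exact gradients and $2\le n\le(1+\omega)^2$ workers, where $\omega$ is the compression variance, we prove a lower bound for zero-respecting methods that matches up to logarithms.

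## 1 Introduction

We study the problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},\tag{1}$$
where worker $i$ samples gradients of a $\mu$-strongly convex, $L$-smooth function $f_i$. Vectors reach the server through an unbiased compressor with variance parameter $\omega$. The minimizers of the $f_i$ may be arbitrarily far apart. For gradient variance $\sigma^2$ and accuracy $\varepsilon$, write
$$\kappa=L/\mu,\qquad \mathcal N=\frac{\sigma^2}{n\mu\varepsilon},\qquad \tilde n=\min\{n,(1+\omega)^2\}.$$

Second-order federated methods such as FedNL [3] and FLECS [2] compress curvature information. FLECS-CGD [1] also compresses gradients. For preconditioners between $\mu_1I$ and $\mu_2I$, its main theorem gives an iteration count no better than
$$(\mu_2/\mu_1)^2\big[(1+\omega/n)\kappa^2+(1+\omega)\kappa\mathcal N\big].$$
Its proof also needs the contraction rate to be at most $1/(1+\omega)$, which adds a term $\omega$.

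The strongest global guarantees we know are for first-order methods. With exact gradients, ADIANA [5, 6] needs $\tilde O\big((1+\omega)(1+\kappa/\tilde n)^{1/2}\log\frac1\varepsilon\big)$ rounds. With noise, NEOLITHIC [7] needs $\tilde O\big((1+\omega)\sqrt\kappa\log\frac1\varepsilon+\mathcal N\big)$ rounds. The matching lower bounds in [6, 7] use Hessians with many eigenvalues of order $L$.

Without compression, eigenvalue decay is known to help on quadratics [9, 10] and under Lipschitz Hessians [10]. Compression can be adapted to smoothness matrices that are known in advance [8]. The stochastic cutting-plane method of [11] depends only logarithmically on conditioning, but under bounded variance its statistical term is multiplied by $d$.

**Contribution.** Let $H$ be any matrix with $\nabla^2f_i\preceq H\preceq LI$, and let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues. The choice $H=LI$ is always valid. Define
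$$r(t)=\max\big(\{1\}\cup\{j\le d:\lambda_j\ge tj^2\}\big)\le\min\{d,\,1+\sqrt{L/t}\}.$$

1. With exact gradients, FLEDS needs $\tilde O\big((1+\omega)\,r(\tilde n\mu)\log\frac1\varepsilon\big)$ rounds in expectation. If $\lambda_j\le\mu+Lj^{-\beta}$, the factor $(1+\kappa/\tilde n)^{1/2}$ of ADIANA becomes $(1+\kappa/\tilde n)^{1/(2+\beta)}$.
2. Theorem 1 covers stochastic gradients. A variant has statistical term $O(\mathcal N)$ with a universal constant.
3. For every spectrum, zero-respecting methods need $\Omega((1+\omega)r(n\mu))$ rounds. Thus, for $n\le(1+\omega)^2$, independent compression on $n$ workers has the same effect as multiplying $\mu$ by $n$.

**Organization.** Section 2 fixes the communication model and Section 3 describes the method. Section 4 states the results and their limitations. Subroutines are in Appendix A and proofs are in Appendix B.

## 2 Preliminaries

We write $\|v\|_A^2=v^\top Av$, and $w^*,F^*$ for the minimizer and the minimum of (1). In our results, $\tilde O$ hides only powers of $\log(2(1+\omega)n\kappa)$.

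**Definition 1.** A random map $Q$ belongs to $\mathcal U(\omega)$ if $\mathbb EQ(y)=y$ and $\mathbb E\|Q(y)\|^2\le(1+\omega)\|y\|^2$ for all $y$. Every call uses independent randomness.

**Definition 2.** In one *round*, the server broadcasts, and each worker draws at most one stochastic gradient and sends at most one compressed vector and one scalar.

An iteration of FLECS-CGD sends at least this much. As in [1, 2], the downlink is not charged.

**Definition 3.** Set $y_0=0$, $y_{j+1}=y_j+Q(y-y_j)/(1+\omega)$ and $Q_s(y)=y_{s-1}+Q(y-y_{s-1})$. Sending $Q_s(y)$ takes $s$ rounds. Let
$$M=\lceil12(1+\omega)\log(2(1+\omega)n\kappa)\rceil .$$
Worker $i$ shares a shift $h^i$ with the server. Let $y$ be a linear combination of its stochastic gradients whose coefficients sum to $c$. To *upload* $y$, the worker sends $Q_M(y-ch^i)$, and both sides add $ch^i$ to the result.

Shifts come from DIANA [4], and unbiased multi-step compression comes from [7].

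## 3 FLEDS: Compression in a Learned Metric

The server keeps a point $x$, a matrix $P\succ0$ and a log-concave density $p$. The matrix records directions of high curvature, and the density localizes the minimizer.

Each iteration starts with a *sweep* of at most $M$ accelerated steps, during which gradient differences are compressed in the metric $P$. The sweep defines an affine function $W$ with $W(w^*)\le0$. If $p$ is wide along $\nabla W$, the server may cut $p$ softly. Otherwise it tilts $p$ along $-\nabla W$. Large gradient differences, including those of a single worker, trigger a *dilation*, which shrinks $P$.

The noise of compression in the metric $P$ can be large relative to the width of $p$. It is therefore confined to the sweep, and $p$ and $P$ are updated only with uploaded vectors.

Fix a sufficiently large universal integer $k$. Given $\lambda\ge\mu$, an integer $D\ge1$, a level $R>0$ and a factor $\Theta\ge1$, set
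$$\rho^2=\frac{(1+\omega)\sigma^2}{nM\mu R},\qquad A^2=\frac{\lambda}{\mu M^2}\Big(1+\frac{\omega M}n\Big),\qquad b=\Big\lceil k^{10}\Theta^2\Big(1+\rho+\frac{\rho^2+A}D\Big)\Big\rceil,$$
$$T=k^2Db,\quad\alpha=\frac\Theta T,\quad a=\frac{\mu D}R,\quad\eta=\frac{\alpha a}\mu,\quad\theta=\frac1{k^3\sqrt b},\quad K=160k^2 .$$
Inside an epoch, all gradients and shifts are multiplied by $\eta$, and we write $\varphi_i=\eta f_i$ and $\varphi=\eta F$. We use the convention $1/0=\infty$.

**Algorithm 1: FLEDS.** Input: $w$, shifts $h^i$, $R_0$, $\lambda$, $D$, $J$.

For $j=0,\dots,J-1$, with $R=2^{-j}R_0$:

1. For $l=0,1,\dots$, run Epoch$(w,4^lR,7200\cdot2^l)$ until one run succeeds. Replace $w$ by its output.
2. Each worker uploads the average of $1+\lceil16\sigma^2/(n\mu R)\rceil$ samples at $w$. The result is its new $h^i$.

Return $w$.

**Algorithm 2: Epoch$(w,R,\Theta)$.** Start with $x=w$, $P=I/a$ and $p=N(w,I/a)$. Repeat $T$ times:

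1. Let $m,\Sigma$ be the mean and covariance of $p$. Choose $z,\hat\Sigma$ with $\|z-m\|_{\Sigma^{-1}}\le\theta$ and $\Sigma\preceq\hat\Sigma\preceq2\Sigma$.
2. Run Sweep. It returns points $x_1,\dots,x_\tau,x^+$ and numbers $\mathcal V,\mathcal Z\ge0$.
3. Let $G'$ be the gradient of Estimate$(1)$, and put $S=\|G'\|_{\hat\Sigma}$.
4. *Cut branch*, taken if $S^2>k^2(\|G'\|_P^2+\theta^2)$. Set $\nu=\min\{1/(2bkS),1/\mathcal V\}$. With probability $\pi=2kS\nu$, compute $\hat W=$ Estimate$(b)$ and set $p\propto p\exp(-\max\{\hat W,0\}/(kS))$.
5. *Tilt branch*, taken otherwise. Set $\nu=\min\{1,1/(4S),1/\mathcal V\}$. Let $G''$ be the gradient of a new Estimate$(1)$, and set $p\propto p\exp(-\nu\langle G'',\cdot\rangle)$.
6. Run Dilate$(\nu)$, then set $x\leftarrow x+\nu(x^+-x)$.

An iteration is *full* if it takes the tilt branch with $\nu=1$ and $\mathcal V+\mathcal Z\le1/b$. In that case $\tau=M$, and we record $\bar x=\frac1M\sum_tx_t$. The epoch succeeds if at least $T/2$ iterations are full, and then outputs the mean of the recorded points.

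Several ingredients are classical. Dilation along gradient differences is due to Shor [12], and we analyze it with the potential of Byrd and Nocedal [13]. The sweep combines optimistic online-to-batch conversion [14], the anchor of Katyusha [15], and preconditioned compression [8]. The density update combines exponential weights with a Gaussian prior [16] and the center-of-gravity method, for which Gaussian weights were used in [17].

**Communication complexity.** Every subroutine takes $O(M)$ rounds except Estimate$(b)$, which takes $O(bM)$ rounds and runs with probability at most $1/b$. An iteration therefore costs $O(M)$ rounds in expectation, given any history.

**Step complexity.** Workers compute no Hessians. They apply a factor $C$ with $P=C^\top C$. Up to scaling, $C$ is a product of rank-one modifications of the identity, one per dilation. The server can stream these, so $O(d)$ worker memory suffices. The moments in step 1 can be approximated by log-concave sampling [18]. We assume that the stated tolerances are met and do not count arithmetic.

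## 4 FLEDS: Convergence Analysis

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i(w)\preceq H\preceq LI$ for all $w$.

**Assumption 2.** Samples use independent randomness. A sample $g^i$ at $w$ satisfies $\mathbb Eg^i=\nabla f_i(w)$ and $\mathbb E\|g^i-\nabla f_i(w)\|^2\le\sigma_i^2$. We put $\sigma^2=\frac1n\sum_i\sigma_i^2$.

For $H=LI$, these are the hypotheses used in the proof of the main theorem of [1]. Our Lyapunov function is
$$\Psi=F(w)-F^*+\mu\chi^2,\qquad\chi^2=\frac1{n^2L^2}\sum_{i=1}^n\|h^i-\nabla f_i(w^*)\|^2 .$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $Q\in\mathcal U(\omega)$. Choose any $\lambda\ge\mu$ and an integer
$$D\ge\max\Big\{1,\sum_{j:\lambda_j>\lambda}\log\frac{\lambda_j}\lambda\Big\}.$$
Let $R_0$ bound the initial value of $\Psi$, let $0<\varepsilon<R_0$, and put $J=\lceil\log_2(R_0/\varepsilon)\rceil$. Then the output of FLEDS satisfies $\mathbb EF(w)-F^*\le\mathbb E\Psi\le\varepsilon$. The expected number of rounds is
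$$O\left(\Big[\Big(1+\sqrt{\frac{\omega M}n}\Big)\sqrt{\frac\lambda\mu}+MD\Big]J+D\sqrt{M(1+\omega)\mathcal N}+(1+\omega)\mathcal N\right).$$

The method depends on $H$ only through the two numbers $\lambda$ and $D$.

**Corollary 1.** Let $r=r(\tilde n\mu)$. For suitable $\lambda$ and $D$, the expected number of rounds is
$$\tilde O\big((1+\omega)(rJ+r\sqrt{\mathcal N}+\mathcal N)\big).$$
If $\lambda_j\le\mu+Lj^{-\beta}$ with $\beta\ge0$, then $r=O\big((1+\kappa/\tilde n)^{1/(2+\beta)}\big)$.

For example, consider regularized logistic regression, the test problem of [1]. Suppose that one matrix of trace $O(L)$ dominates the second-moment matrices of all workers' features. Then the exponent is $1/3$.

**Corollary 2.** For $\lambda,D$ as in Theorem 1, FLEDS with minibatches and repeated compression reaches accuracy $\varepsilon$ in an expected number of rounds
$$\tilde O\Big((1+\omega)\big(\sqrt{\lambda/\mu}+D\big)J+D\sqrt{(1+\omega)\mathcal N}\Big)+O(\mathcal N).$$

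For $\lambda=L$ and $D=1$, Theorem 1 and Corollary 2 recover the rates of ADIANA and NEOLITHIC up to logarithms.

Call a method *zero-respecting* if it starts at $0$ and each party forms only vectors supported on coordinates that it has seen nonzero, either in its own gradients or in received vectors. Scalars reveal no coordinates. FLEDS with $z=m$ and zero initial shifts is such a method.

**Theorem 2.** Let $n\ge2$ and $L\ge\lambda_1\ge\dots\ge\lambda_d\ge\mu$, and suppose $r=r(n\mu)\ge2$. There are a compressor $Q\in\mathcal U(\omega)$ and functions satisfying Assumption 1 with $H=\operatorname{diag}(\lambda_j)$ such that:

- $\Psi\le R_0:=\mu r^2/8$ at $w=0$, $h^i=0$;
- even with exact gradients, every zero-respecting method with expected error at most $R_0/(50r)$ uses at least $(1+\omega)r/4$ rounds in expectation.

At this accuracy $J=O(\log r)$. Hence Corollary 1 is tight up to logarithms when $\sigma=0$ and $2\le n\le(1+\omega)^2$.

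**Limitations.** We do not prove optimality for larger $n$, or necessity of the terms containing $\sqrt{\mathcal N}$. The universal constants are very large, and we report no experiments. We do not address the nonconvex theorem of [1].

## References

1. A. Agafonov, B. Erraji, M. Takáč. FLECS-CGD: A federated learning second-order framework via compression and sketching with compressed gradient differences. arXiv:2210.09626.
2. A. Agafonov, D. Kamzolov, R. Tappenden, A. Gasnikov, M. Takáč. FLECS: A federated learning second-order framework via compression and sketching. arXiv:2206.02009.
3. M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. arXiv:2106.02969.
4. K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.
5. Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
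6. Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297.
7. Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
8. M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. NeurIPS, 2021.
9. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math., 1986.
10. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
11. A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
12. N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
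13. R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal., 1989.
14. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
15. Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
16. D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. arXiv:1802.07543.
17. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
18. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
19. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

## Appendix A. FLEDS Subroutines

### A.1 Iterate update

**Algorithm 3: Sweep.** Set $x_0=x$ and $\mathcal V=\mathcal Z=0$. Each worker uploads one sample at $x$, with result $g_0^i$. Put $g_0=\frac1n\sum_ig_0^i$. For $t=1,\dots,M$:

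1. Set
$$v_t=-\frac K{M+t}P\Big(g_{t-1}+\sum_{s=1}^{t-1}g_s\Big),\qquad x_t=\frac{Mx_{t-1}+x+\alpha(z+v_t)}{M+1+\alpha}.$$
Add $\|v_t\|^2_{P^{-1}}/(KM)$ to $\mathcal Z$.
2. Worker $i$ draws $g_t^i$ at $x_t$ and sends $s_{t,i}=\|g_t^i-g_0^i\|_P$. Put $\Delta_t=\frac{k^{10}\omega}{n^2M^2}\sum_is_{t,i}^2$.
3. If $\Delta_t\le1/b$, let $g_t$ be the average of $g_0^i+C^{-1}Q(C(g_t^i-g_0^i))$ over the workers and over $\max\{1,\lceil Mb\Delta_t\rceil\}$ independent repetitions of $Q$. Otherwise the workers upload $g_t^i$, and $g_t$ is the average result.
4. Put $s_{t,0}=\|g_t-g_{t-1}\|_P$ and add $\Delta_t+k^6s_{t,0}^2/M^2$ to $\mathcal V$. Stop if $\mathcal V+\mathcal Z>1/b$.

Let $\tau$ be the last step, and set $x^+=x+\frac12(x_\tau-x)+\frac1{2M}\sum_{t=1}^\tau(x_t-x)$.

The repetitions in step 3 total at most $3M$. The upload in step 3 can occur only at $t=\tau$. The sweep defines
$$W(y)=\frac1M\sum_{t=1}^\tau\langle\nabla\varphi(x_t),y-x_t\rangle,\qquad G=\nabla W.$$

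**Algorithm 4: Estimate$(b')$.** For each $t\le\tau$, worker $i$ averages $b'$ new samples at $x_t$ into $\bar g_t^i$. It uploads $\frac1M\sum_t\bar g_t^i$ and sends the scalar $\frac1M\sum_t\langle\bar g_t^i,z-x_t\rangle$. Let $\hat G$ and $\hat\gamma$ be the averages over workers. Return $\hat W(y)=\hat\gamma+\langle\hat G,y-z\rangle$.

Given the sweep, $\hat W$ is unbiased for $W$.

### A.2 Metric update

Consider the pairs $c=(t,i)$ with $1\le t\le\tau$ and $0\le i\le n$. Define differences $\delta_c$ and weights $\beta_c$ by
$$\delta_{t,0}=\nabla\varphi(x_t)-\nabla\varphi(x_{t-1}),\qquad\beta_{t,0}=\frac{k^6}{M^2},$$
$$\delta_{t,i}=\nabla\varphi_i(x_t)-\nabla\varphi_i(x),\qquad\beta_{t,i}=\frac{k^{10}\omega}{n^2M^2}\quad(i\ge1).$$
Then $\mathcal V=\sum_c\beta_cs_c^2$.

**Algorithm 5: Dilate$(\nu)$.** Select $c$ with probability $\nu\beta_cs_c^2$, and select nothing with probability $1-\nu\mathcal V$. Estimate $\delta_c$ by drawing new samples at its two points and uploading their difference. For $c=(t,0)$, average over all workers. For $c=(t,i)$ with $i\ge1$, use worker $i$ only. With the resulting estimate $\hat\delta_c$, set
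$$P^{-1}\leftarrow P^{-1}+\hat\delta_c\hat\delta_c^\top/s_c^2 .$$

## Appendix B. Proofs

### B.1 Basic identities and properties

**Lemma 1.** The map $Q_s$ is unbiased, and $\mathbb E\|Q_s(y)-y\|^2\le(1+\omega)e^{-s/(1+\omega)}\|y\|^2$. For $s=M$, the factor is at most $\delta:=1/(16nM^2\kappa^4)$.

*Proof.* Expanding the square gives $\mathbb E\|y-y_{j+1}\|^2\le\frac\omega{1+\omega}\mathbb E\|y-y_j\|^2$. The last call is unbiased, with variance at most $\omega\mathbb E\|y-y_{s-1}\|^2\le(1+\omega)(\frac\omega{1+\omega})^s\|y\|^2$.

Put $X=2(1+\omega)n\kappa$. Then $M\le5(1+\omega)X$. The ratio of the factor to $\delta$ is therefore at most $400(1+\omega)^3n\kappa^4X^{-10}\le1$. ∎

We use two published facts.

- A density proportional to $e^{-V}$, with $V$ $a$-strongly convex, has covariance at most $I/a$ [19].
- A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|Y|>t)\le e^{1-t}$ [18, Section 5].

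**Lemma 2.** Let $p\propto e^{-V}$, with $V$ $a$-strongly convex, have mean $m$ and covariance $\Sigma$. Put $\mathcal L(v)=\log\mathbb E_pe^{\langle v,X-m\rangle}$.

(a) Every distribution $q$ with mean $u$ satisfies $\mathrm{KL}(q\|p)\ge\frac a2\|u-m\|^2$.

(b) If $\|v\|_\Sigma\le\frac14$, then $\mathcal L(v+v')\le8\|v\|_\Sigma^2+\|v'\|^2/a$ for all $v'$.

(c) If $\ell$ is affine with gradient $v$, then
$$\log\mathbb E_pe^{-\max\{\ell,0\}}\le-\tfrac12\ell(m)+\tfrac12\mathcal L(-v)-\tfrac1{20}\min\{1,\|v\|_\Sigma\}.$$

*Proof.* The Hessian of $\mathcal L$ is the covariance of a tilt of $p$, so $\mathcal L(v)\le\|v\|^2/(2a)$. Part (a) follows by maximizing the variational inequality $\mathrm{KL}(q\|p)\ge\langle v,u-m\rangle-\mathcal L(v)$ over $v$.

The tail bound gives $\mathbb E|Y|^j\le e\,j!$. Hence $\mathbb Ee^{tY}\le1+t^2/2+2e|t|^3\le e^{4t^2}$ for $|t|\le\frac12$. Part (b) now follows from $\mathcal L(v+v')\le\frac12\mathcal L(2v)+\frac12\mathcal L(2v')$.

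For (c), let $s=\|v\|_\Sigma$. If $s>0$, the density bound gives $\mathbb P(|\ell|\le s/4)\le\frac12$. Thus
$$\mathbb Ee^{-|\ell|}\le\tfrac12(1+e^{-s/4})\le1-\tfrac1{10}\min\{1,s\},$$
which also holds for $s=0$. Write $\max\{\ell,0\}=(\ell+|\ell|)/2$ and apply Cauchy–Schwarz. ∎

Reweighting $p$ to $p_+\propto pe^{-\ell}$ gives
$$\mathrm{KL}(q\|p_+)-\mathrm{KL}(q\|p)=\mathbb E_q\ell+\log\mathbb E_pe^{-\ell}.\tag{2}$$
Write $u=w^*$ and $q_P=N(u,P)$. If $P_+\preceq P$, Jensen's inequality gives $\mathbb E_{q_{P_+}}V\le\mathbb E_{q_P}V$ for convex $V$. Comparing the Gaussian entropies then gives
$$\mathrm{KL}(q_{P_+}\|p)\le\mathrm{KL}(q_P\|p)+\tfrac12\log(\det P/\det P_+).\tag{3}$$

### B.2 Proof of Theorem 1

Fix an epoch. Throughout it, $-\log p$ is $a$-strongly convex, and $P,\Sigma\preceq I/a$.

Obtain $H_\lambda$ from $H$ by raising all eigenvalues below $\lambda$ to $\lambda$. Put $P_*=(\lambda/a)H_\lambda^{-1}\preceq I/a$ and
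$$\psi(P)=\operatorname{tr}(P^{-1}P_*)-\log\det(P^{-1}P_*)-d\ge0 .$$
The potential of the epoch is
$$\Phi=D+a\chi^2+\frac2\alpha(\varphi(x)-\varphi(u))+\mathrm{KL}(q_P\|p)+\psi(P),\qquad\Gamma=\Phi/D\ge1 .$$
Initially $\psi\le D$ and $\mathrm{KL}=\frac a2\|w-u\|^2\le\frac DR(F(w)-F^*)$. Therefore
$$\Phi_0\le3D(1+\Psi/R).\tag{4}$$

Let $\upsilon=(1+\omega)\eta^2\sigma^2/(naM)=\alpha^2D\rho^2$. The choice of $b$ gives
$$\upsilon\le\frac{k^{-14}}{\max\{b,D\}},\qquad\alpha^2\Phi\le\frac{k^{-14}\Gamma}{bD},\qquad\alpha\max\{1,A\}\le k^{-12}.\tag{5}$$

In Lemmas 3–6 we condition on the history up to step 1 of an iteration. The symbol $\lesssim$ hides absolute constants independent of $k$. A nonnegative random variable is *negligible* if its expectation is $\lesssim k^{-4}\Gamma/b$. The letter $\mathcal E$ denotes negligible variables and may change from line to line. Multiplying by any random factor in $[0,1]$ preserves negligibility.

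In the cut branch $kS>k^2\theta=1/(k\sqrt b)$, so $2\nu\le k/\sqrt b$. In particular, $\nu\le1$ in both branches.

**Lemma 3 (distances and uploads).** Let $\varrho=\sqrt a\max_{0\le t\le\tau}\|x_t-u\|$.

(a) We have $a\|z-u\|^2\lesssim\Phi$ and $\varrho\le O(\sqrt\Phi)+\sqrt{\mathcal Z}$.

(b) Consider an upload with batch size $b'$, made at the start of the sweep or after it. Given its points, the errors $e^i$ caused by $Q_M$ satisfy $\frac1{na}\sum_i\mathbb E\|e^i\|^2\lesssim\upsilon/b'+Y$. Here $Y$ is a single random variable with $\mathbb EY\lesssim\alpha^2\Phi$.

(c) Let $\xi''$ be the averaged error caused by $Q_M$ in step 3 of the sweep, or $0$ if there is no such upload. Then $\mathbb E\|\xi''\|^2/a\lesssim Mk^{-14}\Gamma/b$.

(d) The gradient of every Estimate satisfies $\mathbb E\|\hat G-G\|^2/a\lesssim k^{-14}\Gamma/b$.

*Proof.* Strong convexity gives $a\|x-u\|^2\le\Phi$. Lemma 2(a) and $a\|z-m\|^2\le\theta^2$ bound $a\|z-u\|^2$.

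Each $x_t$ is a convex combination of $x$ and $z$, plus a combination of the $v_s$ with coefficients in $[0,\alpha/M]$. Since $a\|v\|^2\le\|v\|_{P^{-1}}^2$, Cauchy–Schwarz gives
$$\varrho\le O(\sqrt\Phi)+\alpha\sqrt{K\mathcal Z}.\tag{6}$$
As $\alpha K\le1$, this proves (a).

The coefficients of every upload have absolute values summing to at most $2$. By Lemma 1, the left side in (b) is
$$\lesssim\frac{\delta\eta^2}a\Big(\frac{\sigma^2}{b'}+\frac{L^2\varrho^2}a+nL^2\chi^2\Big)\lesssim\frac\upsilon{b'}+Y,\qquad Y:=\alpha^2\Big(\Phi+\frac{\varrho^2}{\kappa^2M^2}\Big).$$
For the first upload, $\varrho^2$ can be replaced by $\Phi$. It follows that $\mathbb E\|g_0\|_P^2\lesssim\kappa^2M\Phi$.

For $t<\tau$, the stopping rule gives $\|g_t-g_0\|_P\le M^{3/2}$. Also $\|v_\tau\|_{P^{-1}}\le K\max_{t<\tau}\|g_t\|_P$. Thus $\mathcal Z\le1+2K(\|g_0\|_P^2+M^2)$. By (6), $\mathbb E\varrho^2\lesssim\kappa^2M^2\Phi$, which proves (b).

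For (c), sum over $t\le\tau$ the mean squared errors that an upload of $g_t^i$ would incur. The event $\{t\le\tau\}$ is determined before step $t$, so the sum is $\lesssim M(\upsilon+\mathbb EY)$ after division by $a$. Now use (5).

For (d), sampling contributes at most $\upsilon/b'$. Add (b) and use (5). ∎

Let $B(y,y')=\varphi(y)-\varphi(y')-\langle\nabla\varphi(y'),y-y'\rangle$, and put
$$\mathcal B=\sum_{t=1}^\tau\Big[B(x_{t-1},x_t)+\frac1MB(x,x_t)\Big].$$

**Lemma 4 (sweep).** Almost surely,
$$\frac2\alpha(\varphi(x^+)-\varphi(x))\le W(z)-\frac{\mathcal B}\alpha-20k^2\|G\|_P^2-\frac{\mathcal Z}4+\frac{\mathcal V}{16}+\mathcal E .$$

*Proof.* By definition, $M(x_t-x_{t-1})+(x_t-x)=\alpha(z+v_t-x_t)$. Take the inner product with $\nabla\varphi(x_t)/M$ and sum over $t$. Jensen's inequality for $x^+$ then gives
$$\frac2\alpha(\varphi(x^+)-\varphi(x))+\frac{\mathcal B}\alpha\le W(z)+\frac1M\sum_t\langle\nabla\varphi(x_t),v_t\rangle.\tag{7}$$

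Put $\gamma_t=K/(M+t)$, $U_t=\sum_{s=1}^tg_s$ and $\phi_t=-\frac{\gamma_t}2\|U_t\|_P^2$. Completing squares,
$$\langle U_t,v_t\rangle+\frac{\|v_t\|_{P^{-1}}^2}{2\gamma_t}=\phi_t+\frac{\gamma_t}2s_{t,0}^2,\qquad\langle U_{t-1},v_t\rangle+\frac{\|v_t\|_{P^{-1}}^2}{2\gamma_{t-1}}\ge\phi_{t-1}.$$
Subtract the second relation from the first and sum. Since $K/(2M)\le\gamma_t\le K/M$,
$$\frac1M\sum_t\langle g_t,v_t\rangle\le-\frac{\mathcal Z}2-\frac K4\Big\|\frac{U_\tau}M\Big\|_P^2+\frac K{2k^6}\mathcal V.\tag{8}$$
The last coefficient is at most $1/16$.

Write $g_t-\nabla\varphi(x_t)=\xi_t+\mathbf 1_{t=\tau}\xi''$. The $\xi_t$ are martingale differences. By independence across workers, one repetition in step 3 has variance at most $k^{-10}M^2\Delta_t$ in the $P$-norm. The number of repetitions therefore ensures
$$\mathbb E[\|\xi_t\|_P^2\mid\text{past}]\le M\upsilon+k^{-10}M/b\le2k^{-10}M/b.\tag{9}$$
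By (9) and Lemma 3(c), $K\|U_\tau/M-G\|_P^2$ is negligible. Hence
$$-\tfrac K4\|U_\tau/M\|_P^2\le-20k^2\|G\|_P^2+\mathcal E .$$

It remains to bound $\frac1M\sum_t\langle\nabla\varphi(x_t)-g_t,v_t\rangle$. Let $\mathcal Z_t$ be the value of $\mathcal Z$ after adding the term of $v_t$. It is known before the samples of step $t$ are drawn. Put $X_t=-\langle\xi_t,v_t\rangle/M$. There are three contributions.

- The sum of $X_t$ over steps with $\mathcal Z_t\le1/b$ is a stopped martingale. By (9), its second moment is at most $2Kk^{-10}/b^2$, so its absolute value is negligible.
- At most one step has $\mathcal Z_t>1/b$. For that step let $y=\|v_t\|_{P^{-1}}^2/(8KM)\in(0,\mathcal Z/8]$. Then $X_t\le y+X_t^2/(4y)$. By (9), the last term has conditional mean at most $4Kk^{-10}/b$, so it is negligible.
- Young's inequality gives $|\langle\xi'',v_\tau\rangle|/M\le\mathcal Z/8+2K\|\xi''\|_P^2/M$. The last term is negligible by Lemma 3(c).

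Together they are at most $\mathcal Z/4+\mathcal E$. Combine this with (7) and (8). ∎

**Lemma 5 (dilation).** Given the sweep and $G'$, the expected change of $\Phi$ caused by Dilate$(\nu)$ is at most $\nu(\mathcal B/\alpha-\mathcal V/8)+\mathcal E$.

*Proof.* By (3) and the matrix determinant lemma, selecting $c$ changes $\mathrm{KL}+\psi$ by at most
$$\frac{\|\hat\delta_c\|_{P_*}^2}{s_c^2}-\frac12\log\Big(1+\frac{\|\hat\delta_c\|_P^2}{s_c^2}\Big).$$
This holds whatever update was made to $p$. Use $\log(1+y)\ge\frac12\min\{1,y\}$ and $\min\{s^2,y^2\}\ge s^2/2-(s-y)^2$. The expected change is then at most
$$2\nu\sum_c\beta_c\|\delta_c\|_{P_*}^2-\frac{\nu\mathcal V}8+3\sum_c\beta_c\Big[(s_c-\|\delta_c\|_P)^2+\frac{\mathbb E[\|\hat\delta_c-\delta_c\|^2\mid\text{sweep}]}a\Big].$$

The last sum is negligible. Indeed, by (9) and Lemma 3, the pairs $(t,0)$ contribute in expectation $\lesssim\frac{k^6}{M^2}\cdot M\cdot\frac{Mk^{-10}\Gamma}b$. Since $\omega\le M$, the other pairs contribute
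$$\lesssim\frac{k^{10}\omega}{nM}\Big(\frac{\eta^2\sigma^2}a+\upsilon+\alpha^2\Phi\Big)\lesssim k^{10}(\upsilon+\alpha^2\Phi)\lesssim\frac{k^{-4}\Gamma}b .$$

Since $0\preceq\nabla^2\varphi\preceq\eta H$, we have the standard inequality $\|\nabla\varphi(y)-\nabla\varphi(y')\|_{H^{-1}}^2\le2\eta B(y,y')$. The same holds for each $\varphi_i$, and their Bregman divergences average to $B$. Using $P_*\preceq(\lambda/a)H^{-1}$ and (5),
$$2\sum_c\beta_c\|\delta_c\|_{P_*}^2\le4\alpha k^{10}\frac\lambda\mu\Big(\frac1{M^2}+\frac\omega{nM}\Big)\mathcal B=4\alpha k^{10}A^2\mathcal B\le\frac{\mathcal B}\alpha .\qquad∎$$

**Lemma 6 (one iteration).** Let $\mathcal I$ be the indicator that the iteration is full, and let $\Phi_+$ be the new potential. Then
$$\mathbb E\Big[\Phi_++\mathcal I\,(\varphi(\bar x)-\varphi(u))+\frac{1-\mathcal I}{40kb}\Big]\le\Big(1+\frac1T\Big)\Phi .$$

*Proof.* Condition on the sweep and $G'$. By convexity and Lemmas 4 and 5, the update of $x$ and the dilation together change $\Phi$ in expectation by at most
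$$\nu\Big[W(z)-20k^2\|G\|_P^2-\frac{\mathcal Z}4-\frac{\mathcal V}{16}\Big]+\mathcal E.\tag{10}$$
Convexity and the choice of $z$ also give
$$W(u)\le-\frac1M\sum_t(\varphi(x_t)-\varphi(u))\le0,\qquad W(z)-W(m)\le\theta\Big(S+\frac{\|G'-G\|}{\sqrt a}\Big).\tag{11}$$

*Tilt branch.* Here $\|\nu G'\|_\Sigma\le\frac14$, and $G''$ is conditionally unbiased. By (2), Lemma 2(b) and Lemma 3(d), the tilt changes $\Phi$ in expectation by at most
$$\nu(W(u)-W(m))+8\nu S^2+\mathcal E .$$
Since $k^2\theta^2=k^{-4}/b$, the branch condition gives $10S^2\le20k^2\|G\|_P^2+\mathcal E$. Also, (11) gives $W(z)-W(m)\le S^2+\mathcal E$. Adding (10), the total change is at most
$$\nu W(u)-\nu S^2-\nu(\mathcal V+\mathcal Z)/16+\mathcal E .$$

If the iteration is full, the first term is at most $-(\varphi(\bar x)-\varphi(u))$. Otherwise one of the following holds:

- $\nu=1/(4S)<1$, so $\nu S^2\ge1/16$;
- $\nu\mathcal V=1$;
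- $\nu=1$ and $\mathcal V+\mathcal Z>1/b$.

In each case the change is at most $-1/(16b)+\mathcal E$.

*Cut branch.* Put $\ell=\hat W/(kS)$, $v=\nabla\ell$ and $\zeta=\|\hat G-G'\|/(kS\sqrt a)$. We have $S/\sqrt2\le\|G'\|_\Sigma\le S$ and $\|G'\|_P\le S/k$. Hence
$$\|v\|_\Sigma\ge\frac1{\sqrt2k}-\zeta,\qquad\mathcal L(-v)\le\frac8{k^2}+\zeta^2 .$$
Since $W(u)\le0$,
$$\mathbb E_{q_P}\max\{\ell,0\}\le\max\{\ell(u),0\}+\|v\|_P\le\frac{|\hat W(u)-W(u)|}{kS}+\frac1{k^2}+\zeta .$$
By (2) and Lemma 2(c), for large $k$ a cut changes $\Phi$ by at most
$$-\frac{\hat W(m)}{2kS}+\frac{|\hat W(u)-W(u)|}{kS}-\frac1{40k}+2\zeta+\zeta^2 .$$

Multiply by $\pi=2kS\nu\le1/b$ and average over $\hat W$. The first term becomes $-\nu W(m)$. As $\nu\theta S\le\theta/(2bk)$, inequality (11) gives $\nu(W(z)-W(m))\le\mathcal E$. The terms in $\zeta$ are negligible, by $\zeta^2\le k^2b\|\hat G-G'\|^2/a$ and Lemma 3(d).

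It remains to bound $2\nu|\hat W(u)-W(u)|$. Recall that $2\nu\le k/\sqrt b$. The sampling part of $\hat W(u)-W(u)$ has conditional variance at most $\upsilon\varrho^2/b$. By Lemma 3(a), it contributes at most
$$2\nu\sqrt{\upsilon/b}\,\big(O(\sqrt\Phi)+\sqrt{\mathcal Z}\big)\le O\Big(\frac{k\sqrt{\upsilon D\Gamma}}b\Big)+\frac{4\upsilon}b+\frac{\nu\mathcal Z}4\le\mathcal E+\frac{\nu\mathcal Z}4 .$$
The upload part is $\langle\frac1n\sum_ie^i,u-z\rangle$. By Lemma 3(a,b) and (5), its expected contribution is
$$\lesssim\frac k{\sqrt b}\sqrt{\frac{k^{-14}\Gamma}{bD}}\sqrt{D\Gamma}=\frac{k^{-6}\Gamma}b .$$
Adding (10), the total change is at most $-\pi/(40k)-\nu\mathcal V/16+\mathcal E$. Either $\pi=1/b$ or $\nu\mathcal V=1$, so this is at most $-1/(40kb)+\mathcal E$.

Finally, $\mathbb E\mathcal E\le C_0k^{-4}\Gamma/b$ for an absolute constant $C_0$. If $k^2\ge C_0$, this is at most $\Gamma/(k^2b)=\Phi/T$. ∎

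**Lemma 7 (one epoch).** For any starting point and shifts, the output $w'$ of Epoch$(w,R,\Theta)$ satisfies
$$\mathbb E[\mathbf 1_{\rm success}(F(w')-F^*)]\le18(R+\Psi)/\Theta .$$
If $\Psi\le R$, the epoch fails with probability at most $1/16$.

*Proof.* By Lemma 6, $\mathbb E\Phi_t\le(1+1/T)^t\Phi_0$. Sum Lemma 6 over the $T$ iterations and use (4):
$$\mathbb E\sum\Big[\mathcal I\,(\varphi(\bar x)-\varphi(u))+\frac{1-\mathcal I}{40kb}\Big]\le(1+1/T)^T\Phi_0\le9D(1+\Psi/R).$$
On success at least $T/2$ points are averaged, and $\eta T=\Theta D/R$. Convexity gives the first claim. By Markov's inequality, failure has probability at most $720(1+\Psi/R)/k$. This gives the second claim for $k\ge23040$. ∎

*Proof of Theorem 1.* Condition on the start of a phase of Algorithm 1 with level $R$. Let $l_0\ge0$ be the least integer with $4^{l_0}R\ge\Psi$, so that $4^{l_0}R\le R+4\Psi$.

Let $\pi_l$ be the probability that attempt $l$ is run. A failed attempt changes neither $w$ nor the shifts, so Lemma 7 gives $\pi_l\le16^{-\max\{l-l_0,0\}}$. Thus the phase ends almost surely, and
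$$\pi_l4^l\le4^{l_0}\,4^{-|l-l_0|}.\tag{12}$$
Its output $w'$ satisfies
$$\mathbb EF(w')-F^*\le\sum_l\frac{18\,\pi_l(4^lR+\Psi)}{7200\cdot2^l}\le\frac{R+5\Psi}{200}\le\frac{R+\Psi}{40}.$$

Let $N$ be the batch size of the shift update. By Lemma 1 and $\delta\le1/16$,
$$\mathbb E\|h^i_{\rm new}-\nabla f_i(u)\|^2\le2L^2\,\mathbb E\|w'-u\|^2+\frac{2\sigma_i^2}N+\frac18\|h^i-\nabla f_i(u)\|^2 .$$
Hence $\mu\,\mathbb E\chi_{\rm new}^2\le4(\mathbb EF(w')-F^*)+R/8+\mu\chi^2/8$. Altogether,
$$\mathbb E\Psi_{\rm new}\le(R+\Psi)/4 .$$
By induction, $\mathbb E\Psi\le2^{-j}R_0$ after $j$ phases. This proves the accuracy claim.

Let $T_0$ be the number of iterations of attempt $0$. Attempt $l$ has at most $4^lT_0$ iterations, each of expected cost $O(M)$. By (12), the attempts of the phase cost $O(MT_0(1+\Psi/R))$ rounds in conditional expectation. Since $\mathbb E\Psi\le R$, the expected cost of the phase, including the shift update, is
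$$O\big(M(A+D+D\rho+\rho^2)\big).$$
Here $MA\le(1+\sqrt{\omega M/n})\sqrt{\lambda/\mu}$ and $M\rho^2=(1+\omega)\sigma^2/(n\mu R)$. The levels $R$ decrease geometrically and all exceed $\varepsilon$. Summing over the $J$ phases proves the theorem. ∎

### B.3 Proofs of the corollaries

*Corollary 1.* Take $\lambda=\tilde n\mu(r+1)^2$. At most $r$ eigenvalues exceed $\lambda$, so $D=\lceil1+r\log\kappa\rceil$ is admissible. Also $1+\sqrt{\omega M/n}=\tilde O((1+\omega)/\sqrt{\tilde n})$. Substitute these into Theorem 1.

Under the decay condition, $r\ge2$ implies $\tilde n\mu r^2\le\mu+Lr^{-\beta}$, and so $r^{2+\beta}\le2\kappa/\tilde n$. ∎

*Corollary 2.* Let $s=1+\lceil(1+\omega)\log(1+\omega)\rceil$. By Lemma 1, $Q_s\in\mathcal U(1)$. Run FLEDS with the compressor $Q_s$, replacing each sample by an average of $s$ samples. Theorem 1 applies with $\omega=1$ and with $\mathcal N/s$ in place of $\mathcal N$. Each of its rounds costs at most $2s$ original rounds. ∎

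### B.4 Proof of Theorem 2

We split Nesterov's chain quadratic among the workers, following the approach of [6], and fit its length to the spectrum. Let $c=\mu r^2/4$ and set the constant $w_0=1$. Assign link $j\in\{0,\dots,r-1\}$ to worker $1+(j\bmod n)$, and define
$$f_i(w)=\frac\mu2\|w\|^2+\frac{nc}2\sum_{j\text{ assigned to }i}(w_j-w_{j+1})^2 .$$
The links of one worker are disjoint, and $\mu+2nc\le n\mu r^2\le\lambda_r$. Thus Assumption 1 holds.

Since $f_i\ge0$, we have $\|\nabla f_i(w^*)\|^2\le2Lf_i(w^*)$. For zero shifts this gives $\mu\chi^2\le F^*$, and hence $\Psi\le F(0)=\mu r^2/8$.

The optimality conditions give, for $1\le j\le r$,
$$w_j^*=\frac{\cosh((r+\frac12-j)t)}{\cosh((r+\frac12)t)},\qquad\text{where }2(\cosh t-1)=\frac4{r^2},\ t>0 .$$
Since $t\le2/r$, each of these coordinates is at least $1/\cosh(5/2)>1/7$. By strong convexity, every point supported on the first $\lfloor r/2\rfloor$ coordinates has error at least $\mu r/196$.

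Let $Q(y)=(1+\omega)y$ with probability $1/(1+\omega)$, and $Q(y)=0$ otherwise. Let $j$ be the largest coordinate seen by the server. By induction, only the owner of link $j$ can have seen coordinate $j+1$. No worker has seen coordinate $j+2$, because consecutive links have different owners. So in each round $j$ increases by at most one, and does so with conditional probability at most $1/(1+\omega)$.

Suppose the expected number of rounds is at most $(1+\omega)r/4$. Then the final $j$ has mean at most $r/4$, so $j\le r/2$ with probability at least $1/2$. The expected error is therefore at least $\mu r/392>R_0/(50r)$. ∎
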